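# MONOTONE SEMICONTINUOUS REWARD CRITERIA THAT NEED ONLY BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

Discounted and long-run average Markov decision processes can be solved without memory, whereas a weighted sum of the two rewards may require counting arbitrarily far. We determine which criteria avoid this difficulty. A criterion is any monotone function of the sequence of expected rewards that is lower semicontinuous in the supremum norm. Rewards may be vectors, and neither linearity nor time consistency is assumed. We prove that randomized automata of some fixed size approach the optimal value in every finite process if and only if the criterion lies below an upper envelope of *single-rate* criteria and equals it on the reward sequences of finite Markov chains. A single-rate criterion is a monotone function of a fixed number of initial rewards and seasonal sums, the sums being all discounted at one rate or all averaged. Whenever bounded memory suffices, so do an initial lottery and a clock. For scalar rewards, a criterion that depends only on the average reward and a discounted reward with positive discount factor qualifies only if it is the larger of a function of one and a function of the other.

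*Subject classifications:* Dynamic programming, Markov, finite state: reward criteria, finite-memory policies.

---

Discounting gives almost no weight to the distant future of a Markov decision process (MDP), and averaging gives none to any finite part of its history. Krass, Filar and Sinha (1992) sought a criterion with neither defect and proposed a convex combination of the two. Chichilnisky (1996) later arrived at criteria of this kind from axioms of fairness between generations. The combination turned out to be costly. Stationary policies no longer suffice, and the nearly optimal policies of Krass, Filar and Sinha keep track of time up to a stage that depends on the data. Feinberg and Shwartz (1994) met the same phenomenon for sums of discounted rewards.

**Example 1.** A mining concession expires at the end of each year with probability 1/2. In any year the operator may skip maintenance and save an amount $M$. If the concession expires in such a year, the site is left damaged and costs 2 per year forever. All other rewards are zero. Skipping maintenance in year $t$ adds $2^{1-t}(M,-1,-1,\ldots)$ to the expected rewards from year $t$ on. Give weight $\lambda\in(0,1)$ to the normalized discounted reward with factor $\alpha\in(0,1)$, and weight $1-\lambda$ to the average reward. Skipping is then profitable exactly when

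$$\lambda\alpha^{t-1}[(1-\alpha)M-\alpha]>1-\lambda .$$

The operator should skip until some year $\tau$ and never afterward. Although there are only three states, $\tau$ grows without bound with $M$.

One may suspect that the fault lies with the convex combination. The smaller of the two rewards, another nonlinear function of them, or an entirely different way of aggregating expected rewards might balance present against future and still be served by simple policies. We answer this question for all monotone, lower semicontinuous functions of the expected rewards. We take "simple" to mean implementable by a randomized automaton whose size is bounded in advance.

Section 1 gives the definitions, and Section 2 treats linear criteria. Section 3 proves the main result, Theorem 1. Bounded memory suffices exactly when the criterion is, in a sense made precise there, an upper envelope of criteria that each use one discount rate, with averaging counted as rate 1. Within one rate, any monotone trade-off among finitely many early rewards, seasons and reward types is allowed. Different rates can be combined only by taking a supremum. Section 4 treats nonrandomized automata of each given size. It also shows that, for scalar rewards, deterministic policies suffice in all MDPs whenever randomized stationary ones do, and it draws the consequences for trade-offs between present and future.

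The closest earlier result is that of Chatterjee, Doyen and Singh (2011). For games on graphs, they show that among weighted averages with summable or bounded weights, only the discounted sum and the mean payoff admit memoryless optimal strategies. Kozachinskiy (2021) studies continuous payoffs of the realized path that admit such strategies. Gimbert and Zielonka (2005) and Bouyer et al. (2021) give abstract conditions for nonrandomized memoryless and finite-memory strategies to be optimal. Koopmans (1960), Jonsson (2017) and Neyman (2023) derive criteria from axioms on preferences. Flesch et al. (2026) study optimal policies under finitely additive evaluations, and Xu (2026) relates recursive representations of an evaluation to the shifts of its weights. Theorem 1 differs from these results in giving an explicit description that covers nonlinear criteria, randomization and memory together.

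## 1. DEFINITIONS AND PRELIMINARIES

Fix an integer $d\ge1$. An MDP consists of a finite state space $E$, an initial state, finite action sets $A(i)$, transition probabilities $p_{iaj}$ and rewards $r_{ia}\in\mathbb R^d$. The usual model has $d=1$. A *decision state* is a state with more than one action. Policies may randomize and may depend on the whole history. A *deterministic* policy is stationary and nonrandomized. The state at stage $t$ is $X_t$.

**Streams.** A *stream* is a bounded sequence $x=(x_1,x_2,\ldots)$ in $\mathbb R^d$. The stream of a policy $f$, written $x(f)$, lists its expected rewards. We use the supremum norm $\|\cdot\|$. Inequalities between vectors or streams, strict or weak, are meant in every coordinate. The stream $\mathbf 1$ has all coordinates equal to 1, and $z$ is the delay operator, $zx=(0,x_1,x_2,\ldots)$.

A stream is *regular* if it is the expected reward sequence of a finite Markov chain with some initial distribution. Regular streams form a vector space $\mathcal R$, as one sees by taking disjoint unions of chains and rescaling rewards. This space is closed under $z$ and under deletion of the first term, and it contains the eventually periodic streams. These are dense in $\mathcal R$, because for a stochastic matrix $P$ the sequence $(P^{mn})_n$ converges for a suitable $m$.

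**Criteria.** A *criterion* is a function $W$ from streams to $[-\infty,\infty]$ such that

$$x\le y\ \Rightarrow\ W(x)\le W(y),\qquad \lim_{\eta\downarrow0}W(x-\eta\mathbf 1)=W(x). \tag{1}$$

Given the first condition, the second is lower semicontinuity in the norm. For $d=1$, examples are

$$\psi_\alpha(x)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}x_t\quad(0\le\alpha<1),\qquad \psi_1(x)=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n x_t,$$

and every continuous nondecreasing function of finitely many of these. The weighted criterion is $\lambda\psi_\alpha+(1-\lambda)\psi_1$. A strict lower bound on a second criterion can be imposed by assigning the value $-\infty$ when it fails.

A class of policies *suffices* in an MDP if the supremum of $W(x(f))$ over the class equals the supremum over all policies. The supremum need not be attained.

**Memory.** A *$k$-memory policy* has $k$ memory states and an initial distribution on them. It draws each action from a distribution that depends on the current state and memory state. It then draws the next memory state from a distribution that depends on these two, the action and the next state. The policy is *nonrandomized* if all these distributions are degenerate. The 1-memory policies are the stationary ones, and every $k$-memory policy has a regular stream.

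For integers $T\ge0$ and $q\ge1$, a *$(T,q)$-clock policy* is a nonrandomized Markov policy whose decision rules satisfy $f^{t+q}=f^t$ for $t>T$. It can be implemented with $T+q$ memory states.

**Single-Rate Criteria.** For $0\le\theta<1$, the *mean of rate $\theta$* of a bounded real sequence $b=(b_0,b_1,\ldots)$ is

$$\Lambda_\theta b=(1-\theta)\sum_{n\ge0}\theta^nb_n .$$

A *mean of rate 1* is a Banach limit, that is, a positive, shift-invariant linear functional that takes the value 1 on $(1,1,\ldots)$. We write $\theta(\Lambda)$ for the rate of a mean $\Lambda$, and we apply means to vectors coordinatewise.

Given $T$ and $q$, cut a stream into its *head* $H(x)=(x_1,\ldots,x_T)$ and its *blocks* $B_n(x)=(x_{T+nq+1},\ldots,x_{T+nq+q})$, $n\ge0$. Put

$$\Phi_\Lambda(x)=\bigl(H(x),\Lambda B(x)\bigr)\in\mathbb R^D,\qquad D=(T+q)d. \tag{2}$$

This vector lists the first $T$ rewards and one discounted or average reward for each of $q$ seasons. By a *single-rate criterion* we mean a nondecreasing function of $\Phi_\Lambda(x)$.

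We write $\Phi_\theta$ for $\Phi_{\Lambda_\theta}$. If $x$ is regular, all Banach limits give the same vector in (2), denoted $\Phi_1(x)=(H(x),\Lambda_1B(x))$, and $\theta\mapsto\Phi_\theta(x)$ is continuous on $[0,1]$. Both facts are immediate for eventually periodic streams and pass to uniform limits.

**Remark 1.** For every polynomial $h$ there is an eventually constant sequence $b$ with $\Lambda_\theta b=h(\theta)$ on $[0,1]$. Its terms are the partial sums of the coefficients of $h$.

The following processes generalize Example 1.

**Lemma 1.** *Let $u^j$, $j\in J$, be finitely many regular streams, and let $0\le\gamma<1$. There is an MDP whose initial state $s$ has action set $J$, with no other decision state, such that each action stays in $s$ with probability $\gamma$ and otherwise leaves it forever, and*

$$x(f)=\sum_{t\ge0}\gamma^tz^t\sum_{j\in J}\lambda_t(j)u^j. \tag{3}$$

*Here $\lambda_t(j)$ is the probability that $f$ takes action $j$ at stage $t+1$, given that the process is still in $s$.*

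**Proof.** Let action $j$ pay $u^j_1$. With probability $1-\gamma$, let it lead into a separate Markov chain with stream $(u^j_2,u^j_3,\ldots)/(1-\gamma)$. ∎

## 2. THE CASE OF LINEAR CRITERIA

We first show that clocks optimize linear functions of (2). We use two classical facts about scalar rewards (Blackwell 1962; Puterman 1994, Chapters 6 and 9). The discounted and average problems each have a deterministic policy that is optimal from every state. Also, if $g$ is the optimal gain vector, there is a vector $h$ such that, for all $i$ and $a$,

$$g_i\ge\sum_jp_{iaj}g_j,\qquad g_i+h_i\ge r_{ia}+\sum_jp_{iaj}h_j. \tag{4}$$

**Lemma 2.** *Fix $T$, $q$, $\theta\in[0,1]$ and $w\in\mathbb R^D$. Every MDP has a $(T,q)$-clock policy $f^*$ such that $w\cdot\Phi_\Lambda(x(f))\le w\cdot\Phi_\theta(x(f^*))$ for all policies $f$ and all means $\Lambda$ of rate $\theta$.*

**Proof.** Write $w=(w_1,\ldots,w_{T+q})$ with $w_t\in\mathbb R^d$. After stage $T$, adjoin to the state its position $m\in\{1,\ldots,q\}$ in the current block, and use the scalar reward $w_{T+m}\cdot r_{ia}$. The contribution of the blocks to $w\cdot\Phi_\Lambda$ is the mean $\Lambda$ of the expected block totals.

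We claim that this contribution is at most $\mathbb E\,v(X_{T+1})$ for some function $v$, with equality when a certain deterministic policy of the enlarged process is followed after stage $T$. For $\theta=0$, use backward induction over one block. For $0<\theta<1$, put $\beta=\theta^{1/q}$ and multiply the reward in position $m$ by $(1-\theta)\beta^{1-m}$. The contribution is then a total $\beta$-discounted reward.

For $\theta=1$, apply (4) to the enlarged process and put $v(i)=q\,g_{(i,1)}$. The expected total of block $n$ is at most $\mathbb E\,v(X_{T+1})+c_n-c_{n+1}$, where $c_n$ is the expectation of $h$ at the start of that block. Banach limits vanish on $(c_n-c_{n+1})$, and an average-optimal deterministic policy gives equality.

Backward induction over the first $T$ stages, with rewards $w_t\cdot r_{ia}$ and terminal reward $v$, completes the proof. ∎

Let $\mathcal P$ be the set of linear functionals $\ell$ on $\mathcal R$ with $\ell(\mathbf 1)=1$ and $|\ell(x)|\le\|x\|$. Its members are nonnegative on nonnegative streams, and it is compact under pointwise convergence. Put $\ell_t(x)=\ell(z^tx)$. This is the evaluation that $\ell$ gives to the future after $t$ stages have passed.

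**Lemma 3.** *If $\ell\in\mathcal P$ and $\ell_{T+q}=\theta\ell_T$ with $\theta\in[0,1]$, then $\ell=w\cdot\Phi_\theta$ for a probability vector $w$.*

**Proof.** Fix one of the $qd$ block coordinates. For an eventually periodic real sequence $b$, let $\mu(b)$ be the value of $\ell$ on the stream that has $b_n$ in this coordinate of block $n$, for each $n$, and zeros elsewhere. With $\mu_0=\mu(1,0,0,\ldots)$, the hypothesis gives

$$\mu(b)=\mu_0b_0+\theta\mu(b_1,b_2,\ldots).$$

If $\theta<1$, iteration shows that $\mu$ is a nonnegative multiple of $\Lambda_\theta$. If $\theta=1$, the constant sequence gives $\mu_0=0$. Then $\mu$ is shift invariant, and hence is a nonnegative multiple of the average over a period.

Summing over the block and head coordinates gives $\ell=w\cdot\Phi_\theta$, with $w\ge0$, on eventually periodic streams. By density this holds on $\mathcal R$. Evaluation at $\mathbf 1$ shows that the entries of $w$ sum to 1. ∎

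Now fix $k\ge1$, and let $S$ be either of the sets

$$S_1=\{k-1,\ k-1+\operatorname{lcm}(1,\ldots,k)\},\qquad S_2=\{0,1,\ldots,k\}.$$

Let $\mathcal L(S)$ consist of those $\ell\in\mathcal P$ for which $\ell_{t'}=\theta\ell_t$ for some $t<t'$ in $S$ and some $\theta\in[0,1]$. We shall use the following hypothesis on a criterion $W$.

**Hypothesis $M(S)$.** The $k$-memory policies suffice in every MDP with one decision state and $|S|$ actions in that state.

Thus $M(S_1)$ concerns only a repeated choice between two actions. The next proof shows that a functional outside $\mathcal L(S)$ cannot be optimized with $k$ memory states, and reproduces this failure on any scale near any regular stream. It combines the pigeonhole argument of automata theory (Nerode 1958) with a quadratic scoring rule (Brier 1950).

**Lemma 4.** *Assume $M(S)$, and let $\ell\in\mathcal P\setminus\mathcal L(S)$. There is a finite set $U\subset\mathcal R$ on which $\ell$ is negative and such that*

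$$W(x)\le\max_{u\in U}W(x+\epsilon u)\qquad\text{for all }x\in\mathcal R,\ \epsilon>0. \tag{5}$$

**Proof.** The numbers $c_t=\ell_t(\mathbf 1)$ are nonnegative and nonincreasing, and $c_t=0$ implies $\ell_t=0$. Since $\ell\notin\mathcal L(S)$, we have $c_t>0$ for $t\in S$, and the functionals $\ell_t/c_t$, $t\in S$, are distinct. A real vector space is not a finite union of proper subspaces, so there is $v\in\mathcal R$ for which the numbers $a_t=\ell_t(v)/c_t$, $t\in S$, are distinct. For $j\in S$ put $y^j=2a_jv-a_j^2\mathbf 1$. Then

$$\ell_t(y^t)-\ell_t(y^j)=c_t(a_t-a_j)^2>0\qquad(t,j\in S,\ t\ne j). \tag{6}$$

Apply Lemma 1 to the streams $y^j$ with $\gamma=1/2$, and write $Y(f)$ for the stream (3). Every $k$-memory policy satisfies

$$\ell(Y(f))\le\sigma:=\sum_{t\ge0}2^{-t}\max_{j\in S}\ell_t(y^j).$$

By (6), equality requires $\lambda_t(t)=1$ for all $t\in S$.

We show that this is impossible. Conditional on the process staying in $s$, the memory is a homogeneous Markov chain on $k$ states, whose time we count from 0. Take a path $m_0,\ldots,m_k$ of positive probability. It has $m_i=m_j$ for some $i<j\le k$. Repeating this loop gives an infinite path, periodic from time $i\le k-1$ with period $j-i\le k$, all of whose initial segments have positive probability. For either choice of $S$, some memory state therefore has positive probability at two distinct times $t,t'\in S$. In that memory state the policy cannot choose both $t$ and $t'$ with probability 1.

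The set $\mathcal Y$ of streams $Y(f)$ of $k$-memory policies is compact in norm. Indeed, each $\lambda_t(j)$ is continuous in the finitely many probabilities that define $f$, and (3) converges uniformly. Hence $\max_{\mathcal Y}\ell<\sigma$. An eventually constant sequence of actions can come arbitrarily close to $\sigma$. Choose one whose stream $Y^*$, which is regular, satisfies $\ell(Y-Y^*)\le-2\delta$ for all $Y\in\mathcal Y$ and some $\delta>0$.

Given $x$ and $\epsilon$, apply Lemma 1 again with $\gamma=1/2$, now to

$$u^j=(1-z/2)(x-\epsilon Y^*)+\epsilon y^j .$$

The chosen sequence of actions produces $x$, while the $k$-memory policies produce $x+\epsilon(Y-Y^*)$, $Y\in\mathcal Y$. By $M(S)$,

$$W(x)\le\sup_{Y\in\mathcal Y}W(x+\epsilon(Y-Y^*)).$$

Let $U$ consist of the streams $Y-Y^*+\delta\mathbf 1$, with $Y$ in a finite $\delta$-net of $\mathcal Y$. Then $\ell\le-\delta$ on $U$, and (5) follows by monotonicity. ∎

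## 3. CLASSIFICATION OF GENERAL CRITERIA

Inequality (5) prevents $\ell$ from being a supergradient of $W$. The next lemma turns this local restriction into a global one, although $W$ need be neither smooth, convex nor concave. Its penalty argument is that of the multidirectional mean value inequality of Clarke and Ledyaev (1994).

**Lemma 5.** *Assume $M(S)$. Let $C$ be the convex hull of a nonempty finite set of regular streams, and suppose that $W\le c$ on $C$, where $c\in\mathbb R$. If $y\in\mathcal R$ and*

$$\ell(y)<\max_{x\in C}\ell(x)\qquad\text{for all }\ell\in\mathcal L(S),$$

*then $W(y)\le c$.*

**Proof.** Suppose that $W(y)>c$, and define

$$\rho(x)=\inf\{t\in\mathbb R:\ W(x-t\mathbf 1)\le c\}.$$

Comparison with $y$ and with a point of $C$ shows that $\rho$ is finite. By (1), $\rho(x)\le t$ if and only if $W(x-t\mathbf 1)\le c$. Thus $\rho\le0$ on $C$ and $\rho(y)>0$. The function $\rho$ is monotone and satisfies $\rho(x+t\mathbf 1)=\rho(x)+t$, so it is 1-Lipschitz. Applying (5) to $x-t\mathbf 1$ shows that (5) also holds with $\rho$ in place of $W$.

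The set $\mathcal B=\{\ell\in\mathcal P:\ell(y)\ge\max_C\ell\}$ is compact and disjoint from $\mathcal L(S)$. Being negative on a given finite set is an open condition on $\ell$. Lemma 4 therefore provides finitely many finite sets $U_1,\ldots,U_m$, each satisfying (5), such that every member of $\mathcal B$ is negative on at least one of them.

Let $V$ be the finite-dimensional space spanned by these sets, $C$, $y$ and $\mathbf 1$. Give $V$ an inner product with norm $|\cdot|$, and let $L$ be a Lipschitz constant of $\rho$ on $V$ for this norm. Let $C'$ be the convex hull of $C\cup\{y\}$, and choose $\gamma>0$ with $\gamma L^2/2<\rho(y)$. The function

$$\rho(x)-\frac{|x-x'|^2}{2\gamma},\qquad (x,x')\in V\times C',$$

attains its maximum at some pair $(x,x')$. The maximum is at least $\rho(y)$ and at most $\rho(x')+\gamma L^2/2$. Hence $x'\notin C$.

Define $\ell(u)=\langle x-x',u\rangle/\gamma$ on $V$. Since $x'$ is the point of $C'$ nearest to $x$, it maximizes $\ell$ on $C'$. It is a convex combination of $y$ and a point of $C$, with positive weight on $y$. Consequently $\ell(y)\ge\max_C\ell$. Maximality in $x$ gives

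$$\rho(x+u)\le\rho(x)+\ell(u)+\frac{|u|^2}{2\gamma}\qquad(u\in V). \tag{7}$$

Small multiples of $\pm\mathbf 1$ in (7) give $\ell(\mathbf 1)=1$. Small multiples of $\pm u$ and the 1-Lipschitz property give $|\ell(u)|\le\|u\|$. By the Hahn–Banach theorem, $\ell$ extends to a member of $\mathcal P$, which lies in $\mathcal B$. It is therefore negative on some $U_i$. By (7), $\rho(x+\epsilon u)<\rho(x)$ for all $u\in U_i$ when $\epsilon$ is small. This contradicts (5) for $\rho$. ∎

We next show that different rates can be examined separately. The *profile* of a stream $y$ is the set of pairs $(\theta(\Lambda),\Phi_\Lambda(y))$, as $\Lambda$ ranges over all means. For real $c$, put

$$O_c=\{(\theta,\xi):\ \xi<\Phi_\theta(x)\text{ for some }x\in\mathcal R\text{ with }W(x)\le c\}.$$

This is an open subset of $[0,1]\times\mathbb R^D$.

**Lemma 6.** *Assume $M(S_1)$, and take $T=k-1$ and $q=\operatorname{lcm}(1,\ldots,k)$. If the profile of a regular stream $y$ lies in $O_c$, then $W(y)\le c$.*

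**Proof.** By Lemma 3, each member of $\mathcal L(S_1)$ has the form $w\cdot\Phi_\theta$ for a probability vector $w$. Lemma 5 with $C=\{x\}$ therefore gives, for regular $x$ and $x'$,

$$W(x)\le c\ \text{ and }\ \Phi_\theta(x')<\Phi_\theta(x)\text{ for all }\theta\quad\Longrightarrow\quad W(x')\le c. \tag{8}$$

By compactness of $[0,1]$, there are regular streams $x^1,\ldots,x^m$ with $W(x^j)\le c$ such that, for each $\theta$, some $j$ satisfies $\Phi_\theta(y)<\Phi_\theta(x^j)$. We may assume that every $j$ serves for some $\theta$, so that $H(y)<H(x^j)$ for all $j$. The inequality $W\le c$ may fail on the convex hull of the $x^j$. We shall replace them by streams on whose hull it holds.

Let $\delta_j(\theta)$ be the least coordinate of $\Lambda_\theta B(x^j-y)$, a continuous function of $\theta$. Choose $\eta>0$ so that $\max_j\delta_j\ge4\eta$ on $[0,1]$ and all coordinates of every $H(x^j-y)$ are at least $4\eta$. Choose polynomials $h_j$ that are uniformly within $\eta$, on $[0,1]$, of

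$$2\eta-m\max\{4\eta-\delta_j,\,0\}.$$

By Remark 1 there is a regular stream $e^j$ whose head coordinates all equal $\eta$, and for which all coordinates of $\Lambda_\theta B(e^j)$ equal $h_j(\theta)$. Let $C$ be the convex hull of the streams $y+e^j$.

Consider a point $x'=y+\sum_i\mu_ie^i$ of $C$, and choose $j$ with $\mu_j\ge1/m$. On all of $[0,1]$,

$$\sum_i\mu_ih_i\le3\eta-\max\{4\eta-\delta_j,0\}\le\delta_j-\eta .$$

Together with the choice of heads, this gives $\Phi_\theta(x')<\Phi_\theta(x^j)$ for all $\theta$. By (8), $W\le c$ on $C$.

Finally, given $\theta$, choose $j$ with $\delta_j(\theta)\ge4\eta$. Then $h_j(\theta)\ge\eta$, so $w\cdot\Phi_\theta(y+e^j)\ge w\cdot\Phi_\theta(y)+\eta$ for every probability vector $w$. Lemma 5 now gives $W(y)\le c$. ∎

General policies can produce streams that are not regular. These are handled by the following lemma, which does not involve $W$.

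**Lemma 7.** *Fix $T$ and $q$. Let $O$ be an open subset of $[0,1]\times\mathbb R^D$ containing the profile of a stream $y$. There is an MDP in which some policy has stream $y$, and in which every regular stream of a policy has its profile in $O$.*

**Proof.** Let $K$ be the set of vectors $\Lambda B(y)$, where $\Lambda$ is a Banach limit. It is compact and convex. Choose $\delta\in(0,1)$ so that $(\theta,H(y),b)\in O$ whenever $\theta\ge1-\delta$ and $b$ is within $3\delta$ of $K$. Choose a polytope $\Pi$ that contains the $\delta$-neighborhood of $K$ and lies within $2\delta$ of $K$.

For a sufficiently large $L$, all the averages

$$a_n=\frac1L\sum_{i=0}^{L-1}B_{n+i}(y)$$

lie in $\Pi$. Otherwise there would be windows of lengths tending to infinity whose averages are at distance at least $\delta$ from $K$. An ultrafilter limit of averages over those windows would be a Banach limit whose value on $B(y)$ lies outside $K$.

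The sums $h_n=\sum_{i<n}(B_i(y)-a_i)$ are bounded, by telescoping, and so lie in some cube $Q$. We have $B_n(y)=a_n+h_{n+1}-h_n$.

Construct an MDP as follows. During the head and the first $n_0\ge1$ blocks there are no decisions, and the rewards are those of $y$. The process then enters a random vertex of $Q$ with mean $h_{n_0}$. At a vertex $v$, the decision maker selects a vertex $a$ of $\Pi$ and a vertex $v'$ of $Q$. The process pays the block $a+v'-v$ over $q$ stages and arrives at $v'$. A policy that selects, in block $n$, random vertices with means $a_n$ and $h_{n+1}$ has stream $y$.

The stream $x$ of any policy has head $H(y)$ and blocks $a'_n+h'_{n+1}-h'_n$, with $a'_n\in\Pi$ and $h'_n\in Q$ for all $n\ge0$. For $\theta<1$,

$$\Lambda_\theta\bigl((h'_{n+1}-h'_n)_n\bigr)=(1-\theta)\bigl[\Lambda_\theta\bigl((h'_{n+1})_n\bigr)-h'_0\bigr].$$

Thus $\Lambda_\theta B(x)$ is within $(1-\theta)\operatorname{diam}Q$ of $\Pi$. For regular $x$ this also holds at $\theta=1$, by continuity. Hence there is $\theta_0<1$, independent of $n_0$ and of the policy, such that $(\theta,\Phi_\theta(x))\in O$ for $\theta\ge\theta_0$.

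For $\theta\le\theta_0$, the distance between $\Phi_\theta(x)$ and $\Phi_\theta(y)$ is at most $\theta_0^{n_0}$ times a constant independent of $n_0$ and of the policy. This part of the profile of $y$ is a compact subset of $O$, so a large $n_0$ completes the proof. ∎

**Theorem 1. (The Classification)** *For a criterion $W$ satisfying (1), the following are equivalent.*

i. *There is a function $\kappa$ such that $\kappa(N)$-memory policies suffice in every MDP whose decision states have $N$ actions in all.*

ii. *For some $k$, the $k$-memory policies suffice in every MDP.*

iii. *For some $T$ and $q$, initial lotteries over at most $(T+q)d+1$ of the $(T,q)$-clock policies suffice in every MDP.*

iv. *For some $T$ and $q$, there are nondecreasing functions $G_\theta:\mathbb R^D\to[-\infty,\infty]$, $0\le\theta\le1$, such that*

$$W(x)\le\sup_\Lambda G_{\theta(\Lambda)}\bigl(\Phi_\Lambda(x)\bigr)\qquad\text{for every stream }x, \tag{9}$$

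$$W(x)=\sup_{0\le\theta\le1}G_\theta\bigl(\Phi_\theta(x)\bigr)\qquad\text{for every regular stream }x. \tag{10}$$

*If part i holds and $k=\kappa(2)$, one may take $T=k-1$ and $q=\operatorname{lcm}(1,\ldots,k)$ in parts iii and iv. Representation (10), with these $T$ and $q$, already follows if $k$-memory policies suffice in all MDPs with one decision state and two actions there.*

**Proof.** A lottery over $D+1$ clock policies needs at most $(D+1)(T+q)$ memory states. So iii implies ii, and ii clearly implies i.

Assume i. Then $M(S_1)$ holds with $k=\kappa(2)$. Take $T$ and $q$ as stated, and define

$$G_\theta(\xi)=\inf\{W(x):\ x\in\mathcal R,\ \Phi_\theta(x)\ge\xi\}.$$

These functions are nondecreasing, and $G_\theta(\Phi_\theta(x))\le W(x)$ for regular $x$. It remains to prove (9).

Suppose that the right-hand side of (9), at a stream $y$, is less than a real number $c$. For every $\eta>0$, the profile of $y-\eta\mathbf 1$ then lies in $O_c$. If $y$ is regular, Lemma 6 gives $W(y-\eta\mathbf 1)\le c$, and (1) gives $W(y)\le c$. This proves (10) from $M(S_1)$ alone.

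For general $y$, apply Lemma 7 to $y-\eta\mathbf 1$ and $O_c$. In the resulting MDP, every finite-memory policy has value at most $c$, by Lemma 6. Such policies suffice by part i. Hence $W(y-\eta\mathbf 1)\le c$, and again $W(y)\le c$. This proves iv.

Assume iv, and fix an MDP, a policy $f$ and a mean $\Lambda$ of rate $\theta$. By Lemma 2 and the separation theorem, $\Phi_\Lambda(x(f))$ lies in the convex hull of the finitely many vectors $\Phi_\theta(x(f^*))$, where $f^*$ is a $(T,q)$-clock policy. By Carathéodory's theorem it equals $\Phi_\theta(x(\hat f))$ for a lottery $\hat f$ over at most $D+1$ of these policies. Since $x(\hat f)$ is regular, (10) gives

$$G_\theta\bigl(\Phi_\Lambda(x(f))\bigr)\le W(x(\hat f)).$$

Taking the supremum over $\Lambda$ and using (9), we obtain iii. ∎

## 4. SMALLER POLICY CLASSES AND TRADE-OFFS BETWEEN RATES

Without randomization, the number of memory states can be matched exactly. In the next theorem we show the dependence of (2) on $T$ and $q$ by superscripts.

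**Theorem 2.** *Fix $k\ge1$ and a criterion $W$. If nonrandomized $k$-memory policies suffice in every MDP, then for every regular $x$,*

$$W(x)=\sup_{T+q\le k}\ \sup_{w,\Lambda}\ g_{T,q,w,\theta(\Lambda)}\bigl(w\cdot\Phi^{T,q}_\Lambda(x)\bigr), \tag{11}$$

*where $w$ ranges over probability vectors and the $g$'s are nondecreasing extended-real functions of one variable. Conversely, if (11) holds for all streams, every MDP has an optimal $(T,q)$-clock policy with $T+q\le k$.*

**Proof.** In Lemma 1 with $\gamma=0$, nonrandomized policies produce the streams $u^j$, and randomized ones produce all their convex combinations. Hence each set $\{x\in\mathcal R:W(x)\le c\}$ is convex.

For $\ell=w\cdot\Phi^{T,q}_\theta$, let the corresponding function be

$$g(v)=\inf\{W(x):\ x\in\mathcal R,\ \ell(x)\ge v\}.$$

The right-hand side of (11) is then at most $W$ on $\mathcal R$. Suppose that it is less than $c$ at $y\in\mathcal R$, and let $\eta>0$. For each such $\ell$ there is $x\in\mathcal R$ with $W(x)\le c$ and $\ell(x)>\ell(y-\eta\mathbf 1)$. The parameters $(T,q,w,\theta)$ range over a compact set, so finitely many such $x$ serve for all $\ell$. On their convex hull, $W\le c$. Hypothesis $M(S_2)$ holds, and Lemmas 3 and 5 give $W(y-\eta\mathbf 1)\le c$. Thus $W(y)\le c$.

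Conversely, by Lemma 2, each term of (11) is maximized by a clock policy with $T+q\le k$. There are finitely many of these policies, and the best of them is optimal. ∎

**Remark 2.** Randomization enlarges the class of admissible criteria. For $d=1$, the criterion $\min(x_1,x_2)$ satisfies Theorem 1. Its lower level sets are not convex, so nonrandomized policies do not suffice for it. For scalar rewards and no memory, however, the distinction disappears.

**Corollary 1.** *For $d=1$, the following are equivalent for a criterion $W$.*

i. *Randomized stationary policies suffice in every MDP.*

ii. *Every MDP has an optimal deterministic policy for its initial state.*

iii. *There are nondecreasing extended-real functions $g_\alpha$ such that $W(x)\le\sup_\Lambda g_{\theta(\Lambda)}(\Lambda x)$ for all streams, and $W(x)=\sup_{0\le\alpha\le1}g_\alpha(\psi_\alpha(x))$ for regular streams.*

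**Proof.** Theorem 1 with $k=1$, $T=0$ and $q=1$ shows that i implies iii. Under iii, Lemma 2 bounds each $g_{\theta(\Lambda)}(\Lambda x(f))$ by the value of one of the finitely many deterministic policies. This gives ii, which implies i. ∎

We return to the question raised by Example 1. In the last two corollaries, $W$ is a criterion for which, for some $k$, the $k$-memory policies suffice in all MDPs with one decision state and two actions there. Thus (10) holds. Put $\mathcal N_\theta=\{u\in\mathcal R:\Phi_\theta(u)=0\}$.

**Corollary 2.** *Let $d=1$ and $0<\alpha_1<\cdots<\alpha_m\le1$. If such a criterion has the form $W=F(\psi_{\alpha_1},\ldots,\psi_{\alpha_m})$ on $\mathcal R$, then*

$$F(v_1,\ldots,v_m)=\max_j F_j(v_j)$$

*for some extended-real functions $F_j$ of one variable.*

**Proof.** Put $F_j(t)=\inf\{F(v):v_j=t\}$, so that $\max_jF_j(v_j)\le F(v)$. By Remark 1, any $v\in\mathbb R^m$ equals $(\psi_{\alpha_i}(x))_i$ for some regular $x$.

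Given $\theta$, choose $j$ so that $\alpha_i^q\ne\theta$ for all $i\ne j$. For a polynomial $h$, let $u$ have zero head and all entries of block $n$ equal to $b_n$, with $b$ as in Remark 1. Then $\psi_\alpha(u)=\alpha^Th(\alpha^q)$. We can make $h$ vanish at $\theta$ and at $\alpha_j^q$, while prescribing its values at the other $\alpha_i^q$. Then $u\in\mathcal N_\theta$ and $\psi_{\alpha_j}(x+u)=v_j$, and the other numbers $\psi_{\alpha_i}(x+u)$ are arbitrary.

By (10), $G_\theta(\Phi_\theta(x))\le W(x+u)$ for all these $u$. Therefore $G_\theta(\Phi_\theta(x))\le F_j(v_j)$. The supremum over $\theta$ gives $F(v)\le\max_jF_j(v_j)$. ∎

In particular, for $0<\alpha<1$, no memory bound serves the minimum of $\psi_\alpha$ and $\psi_1$, or any continuous function that is strictly increasing in both. Their maximum needs no memory, but it rewards a policy for excelling on one count however badly it does on the other.

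A preference for compromise is usually expressed by quasiconcavity, which means that the sets $\{W>c\}$ are convex. Under this condition only one rate survives.

**Corollary 3.** *Let $d\ge1$. If such a criterion is quasiconcave on $\mathcal R$, there is a single $\theta\in[0,1]$ such that, on $\mathcal R$, $W(x)$ depends only on $\Phi_\theta(x)$.*

**Proof.** The sets $A_c=\{x\in\mathcal R:W(x)>c\}$ are convex and open in $\mathcal R$. An open convex set that contains a translate of a subspace is invariant under that subspace. For nonempty $A_c$, let

$$\Theta_c=\{\theta:\ A_c+\mathcal N_\theta=A_c\}.$$

If $x\in A_c$, then (10) gives $x+\mathcal N_\theta\subset A_c$ for some $\theta$. Hence $\Theta_c$ is nonempty. The same invariance property shows that $\Theta_c$ decreases as $c$ increases.

If $\theta\ne\theta'$, then Remark 1, applied to each block coordinate, shows that $\mathcal N_\theta+\mathcal N_{\theta'}$ contains every regular stream with zero head. So each $\Theta_c$ is either a single point or all of $[0,1]$. These nested sets therefore have a common point $\theta$. Every $A_c$, and hence $W$, is invariant under $\mathcal N_\theta$. ∎

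If $\theta<1$ in Corollary 3, the criterion sees the distant future only through geometrically vanishing weights. If $\theta=1$, it ignores any change in finitely many rewards after stage $T$. Apart from a fixed initial window, these are the two kinds of neglect that the weighted criterion was designed to remove. On regular streams, a quasiconcave criterion with bounded memory must have one of them.

**Remark 3.** Our results concern functions of expected rewards, and the constructions use rewards of unrestricted size. Criteria that depend on the distribution of the realized rewards are not covered, nor are lexicographic orders. The memory bound may depend on the number of decision states and their actions, but not on the numerical data, the desired accuracy or the number of states without a choice. Which criteria become admissible when the bound may depend on the total number of states is left open.
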